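\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal A}\newcommand{\cC}{\mathcal C}\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}\newcommand{\cS}{\mathcal S}\newcommand{\cI}{\mathcal I}
\newcommand{\bR}{\mathbb R}\newcommand{\bE}{\mathbb E}\newcommand{\bP}{\mathbb P}
\newcommand{\eps}{\varepsilon}

\title{Optimal Interventions from Every State in Stabilizable Fluid Models
of Service Systems with Returns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a multiserver queue whose customers may come back after service, and whose
manager can lower each departing customer's return probability at a convex cost. For the
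fluid model, Chan, Huang and Sarhangian found the bias-optimal policy at states with a
non-empty queue, provided that the system is stable without intervention. We treat every
initial state. We assume that the strongest intervention stabilizes the system and, to
exclude ties, that the equilibrium cost has a unique minimizer $p_\infty$. We prove that
the value function is convex, that the optimal control is unique, and that the optimal
trajectory is generated by a policy that is monotone in the state. If $p_\infty$ leaves
spare capacity, the value function is a maximum over two numbers: the time at which the
queue forms and its duration. If $p_\infty$ overloads the system and the cost is
differentiable at the critical return probability, the optimal queue empties and refills
infinitely often; for piecewise linear costs this happens in finite time. We also prove
uniqueness of fluid solutions, and a fluid limit, for every monotone policy. Finally, with
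spare capacity, a congested initial state and a long enough fixed horizon, the absolute
optimality gap of the fluid policy in the stochastic system tends to zero as the system
grows.
\end{abstract}

\section{Introduction}

We study how much effort a service system should spend on keeping its customers from
coming back. After each service completion, the manager may lower the probability that the
customer returns. This is costly, but it may save a later visit and the congestion that the
visit would cause. The leading example is a hospital ward that follows up on discharged
patients to prevent readmissions.

The problem was introduced by Chan, Huang and Sarhangian \cite{CHS}. Their main result
\cite[Theorem 1]{CHS} concerns the fluid model of a system that is stable without
intervention. It shows that, at states with a non-empty queue, the bias-optimal policy is
constant along a family of lines indexed by the time needed to clear the queue. Several
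questions are left open there. For an empty queue with many pending returns, monotonicity
of the policy is only observed numerically, and uniqueness of the resulting trajectories is
conjectured. Systems that need intervention to be stable are not covered. The fluid limit
under a discontinuous policy is conjectured, and asymptotic optimality is posed as a
problem. We know of no later progress on these questions.

Our results are the following. The intervention cost is convex throughout. In the
statements about stationary optimal policies, the strongest intervention must stabilize the
system and the equilibrium cost must have a unique minimizer $p_\infty$. Ties are handled
in Remark \ref{rem:ties}.

\textbf{Optimal policy on the whole state space}: The value function is convex and the
optimal control is unique. The optimal return probability is nonincreasing in the number of
customers present and in the number of pending returns, and its contours are Lipschitz
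curves (Theorem \ref{thm:main}). Every monotone policy, optimal or not, has a unique fluid
trajectory from every state (Theorem \ref{thm:unique}).

\textbf{Solution with spare capacity}: When the system is strictly stable under $p_\infty$,
the problem reduces to maximizing a given function of two variables (Theorem
\ref{thm:slack}). The lines of \cite{CHS} are the first-order condition in the case where
the first variable is zero.

\textbf{Oscillation when capacity binds}: When $p_\infty$ overloads the system and the cost
is differentiable at the critical return probability, the description of \cite{CHS} fails.
From every state except the equilibrium, the optimal queue empties and refills infinitely
often. If the cost is also piecewise linear, the control switches infinitely often in
finite time (Theorem \ref{thm:bind}).

\textbf{The stochastic system}: The fluid limit holds for every monotone policy. In both
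regimes above, the fluid policy is asymptotically optimal as first the size $n$ and then
the horizon grow (Theorem \ref{thm:limit}). With spare capacity, a congested initial state
and a long enough fixed horizon, its expected cost is within $o(1)$ of the optimum,
although both are of order $n$ (Theorem \ref{thm:gap}).

Section \ref{sec:model} gives the model. Sections \ref{sec:long} and \ref{sec:trans} treat
long-run average and transient control, Section \ref{sec:tv} time-varying arrivals, and
Section \ref{sec:stoch} the stochastic system. Section \ref{sec:disc} lists what remains
open. The proofs are collected in the E-Companion.

\subsection{Related Literature}

The underlying queue is the Erlang-R model of Yom-Tov and Mandelbaum \cite{YM}. Chan,
Yom-Tov and Escobar \cite{CYE} analyze its fluid model under a given threshold rule. Feng,
Hu and Kuang \cite{FHK} optimize priorities in a two-class fluid model with fixed return
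probabilities. From \cite{CHS} we take the control problem, the partition of the state
space, the linear terminal cost and the costates in the congested region. Our Lemma
\ref{lem:one} is a variant of their Proposition 1.

Several of our tools are classical. The reduction of an undiscounted problem to a
nonnegative running cost is described in \cite{CHL}. The identity in Lemma \ref{lem:dual}
is the computation behind Arrow's sufficient condition \cite{SS}, and the view of costates
as subgradients follows \cite{RW}. The new steps are to show that the costates never leave
the region where Arrow's condition holds, and to compare extremals from ordered states.
Infinite switching in finite time is Fuller's phenomenon \cite{Fu,ZB}, and we use the
scaling of his problem. Perry and Whitt \cite{PW} find chattering in a queueing fluid model
with badly tuned parameters; here it is forced by optimality.

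Gast and Gaujal \cite{GG} show that Markov chains with discontinuous drift have limits that
solve a differential inclusion, and our fluid limit combines that argument with Theorem
\ref{thm:unique}. Fluid values serve as lower bounds for stochastic networks in \cite{Ba}.
The expansion in Theorem \ref{thm:gap} has the form found by Fleming \cite{Fl} for
small-noise diffusions.

\section{Model Description}\label{sec:model}

Customers arrive as a Poisson process of rate $\lambda>0$ to $N$ exponential servers of
rate $\mu$. At a service completion the manager chooses $p\in[p_l,p_u]\subset(0,1)$ and
pays $C(p)$. With probability $p$ the customer returns after an exponential time of rate
$\nu$, at a cost $r\ge0$. Each customer in the queue costs $h>0$ per unit time. Customers
in service or in the queue are called Needy, and those with a pending return are called
Content. The following holds throughout.

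\begin{assumption}\label{as:cost}
$C$ is continuous, convex and nonnegative on $[p_l,p_u]$.
\end{assumption}

\subsection{The Fluid Model}

The state $z=(x,y)\in\bR^2_+$ records the Needy and the Content fluid. Let
$D(x)=\mu(x\wedge N)$. A control is a measurable function $p(\cdot)$ with values in
$[p_l,p_u]$. The dynamics and the cost rate are
\[
\dot z=f(z,p):=\big(\lambda+\nu y-D(x),\,-\nu y+pD(x)\big),\qquad
L(z,p)=h(x-N)^++r\nu y+C(p)D(x).
\]
Trajectories lie in the open quadrant for $t>0$. Since $y\le\max\{y(0),\mu N/\nu\}$, both
$z$ and $\dot x$ are Lipschitz in $t$. Define the critical return probability
$\bar p=1-\lambda/(\mu N)$, and let $\bar y=\mu N\bar p/\nu$. Then
\begin{align}
\dot x&=\nu(y-\bar y)+\mu(N-x)^+,\label{eq:xd}\\
\ddot x&=\nu[\lambda-(1-p)D(x)]-(\nu+\mu\mathbf 1_{\{x<N\}})\,\dot x
\quad\text{a.e.}\label{eq:xdd}
\end{align}
As in \cite{CHS}, let $\cC=\{x>N\}$, $\cA=\{x\le N,\ y\le\bar y\}$ and
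$\cN=\{x\le N,\ y>\bar y\}$. The equilibrium cost rate of a constant control, ignoring
capacity, is $J(p)=\lambda(rp+C(p))/(1-p)$.

\begin{assumption}\label{as:stab}
$p_l<\bar p$, and $J$ has a unique minimizer $p_\infty$ on $[p_l,p_u]$.
\end{assumption}

In \cite{CHS} the requirement is $p_u<\bar p$. If $p_l\ge\bar p$, then $x+y$ never
decreases and a large queue cannot be cleared. Assumption \ref{as:stab} is in force unless
stated otherwise.

\section{Long-Run Average Control}\label{sec:long}

Suppose that a Content customer is priced at $b$. Define
\[
\Phi(b)=\min_{p\in[p_l,p_u]}\{C(p)+bp\},\qquad
\Delta(p,b)=C(p)+bp-\Phi(b),\qquad P(b)=\{p:\Delta(p,b)=0\}.
\]
The function $\Phi$ is concave and the interval $P(b)$ is its superdifferential. Hence $P$
is nonincreasing, and it is a singleton except at countably many \emph{kinks}. Let
$b_\infty=\min_p\,(r+C(p))/(1-p)$. Then
$C(p)+b_\infty p-(b_\infty-r)=(1-p)[J(p)-J(p_\infty)]/\lambda$. So
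$P(b_\infty)=\{p_\infty\}$, and $b_\infty$ is the zero of the strictly increasing function
\[
\omega(b)=b-r-\Phi(b).
\]

Let $p_*=p_\infty\wedge\bar p$. If $p_\infty\le\bar p$, put $b_*=b_\infty$. Otherwise fix
$b_*$ with $\bar p\in P(b_*)$, so that $b_*>b_\infty$. Put
\[
a_*=b_*-r,\quad \gamma_*=(a_*,b_*),\quad w_*=\omega(b_*),\quad
\Psi(z)=\gamma_*\cdot z,\quad
z_*=\Big(\frac{\lambda}{\mu(1-p_*)},\frac{\lambda p_*}{\nu(1-p_*)}\Big).
\]
Substitution gives $J_*:=J(p_*)=\lambda a_*-\mu Nw_*$ and
\begin{equation}\label{eq:ell}
L-J_*+\gamma_*\cdot f=\ell(z,p):=h(x-N)^++\mu w_*(N-x)^++D(x)\Delta(p,b_*)\ge0 .
\end{equation}
Let $W(z)$ be the infimum of $\int_0^\infty\ell\,dt$ over all controls, starting from $z$.

\begin{lemma}\label{lem:one}
Suppose that $p(t)\le\hat p<\bar p$ a.e. Then $\{t:x(t)>N\}$ is an interval, possibly
empty, and $x(t)=N$ at most twice. The trajectory enters $\cA$ by time $K(1+|z(0)|)$, where
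$K$ depends only on $\hat p$ and the parameters. At all later times $x<N$ and $y<\bar y$.
\end{lemma}

\begin{proposition}\label{prop:avg}
$W$ is locally bounded. For every control,
\[
\lim_{T\to\infty}\int_0^T(L-J_*)\,dt=\Psi(z(0))-\Psi(z_*)+\int_0^\infty\ell\,dt,
\]
and $z(t)\to z_*$ if the limit is finite. Hence $J_*$ is the optimal long-run average cost.
\end{proposition}

\section{Transient Control}\label{sec:trans}

\subsection{Formulation and Preliminaries}

By Proposition \ref{prop:avg}, a control is bias-optimal exactly when it attains $W$. We
call such a control \emph{optimal}. The value function is $V=\Psi+W$. Its finite-horizon
version is
\[
V_T(z)=\inf\Big\{\int_0^T(L-J_*)\,dt+\Psi(z(T))\Big\}=\Psi(z)+\inf\int_0^T\ell\,dt .
\]
Given a measurable function $\theta$ with values in $[0,1]$, a \emph{costate} is a solution
$\gamma=(a,b)$ of
\begin{equation}\label{eq:co}
\dot a=-h\theta+\mu(1-\theta)w,\qquad \dot b=\nu(b-a-r),\qquad\text{where } w=a-\Phi(b).
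\end{equation}
We call $(z,p,\gamma,\theta)$ an \emph{extremal} if $p\in P(b)$ and
$\theta\,(x-N)=(x-N)^+$ a.e. These are Pontryagin's conditions, with $\theta$ indicating
congestion. The dynamics are not linear, but the next lemma makes the conditions
sufficient.

\begin{lemma}\label{lem:dual}
Let $\gamma$ be a costate.

(i) If $w\ge0$ and $b\ge b_\infty$ at time $T$, the same holds on $[0,T]$.

(ii) Along every trajectory $(z,p)$, even when $\lambda$ depends on time,
\begin{equation}\label{eq:id}
L(z,p)+\frac{d}{dt}(\gamma\cdot z)=\lambda a-N\theta(h+\mu w)+G(t,z,p),
\end{equation}
where $G(t,z,p)=(h+\mu w)\big[(x-N)^+-\theta\,(x-N)\big]+D(x)\Delta(p,b)$.
\end{lemma}

Note that $G\ge0$ when $w\ge0$, and that $G=0$ along an extremal with costate $\gamma$.

\subsection{Optimal Transient Policy Starting from Any State}

A (stationary) policy is a map $\pi:\bR^2_+\to[p_l,p_u]$. It is \emph{monotone} if it is
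nonincreasing in $x$ and in $y$. Let $\Pi(z)$ be the interval between the lower and upper
limits of $\pi(z')$ as $z'\to z$, with $z'=z$ allowed. A \emph{closed-loop solution} is a
trajectory whose control satisfies $p(t)\in\Pi(z(t))$ a.e. Every Filippov solution of
$\dot z=f(z,\pi(z))$ is of this kind.

Write $z\preceq z'$ if $x\le x'$ and $y+p_lx\le y'+p_lx'$. This holds in particular when
$z\le z'$ coordinatewise. Let $V_y$ denote the right derivative of $V$ in $y$.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:cost} and \ref{as:stab} the following hold on all of $\bR^2_+$.

(i) $V$ is convex and locally Lipschitz, and $V_T\uparrow V$. From every state there is an
optimal control, unique up to null sets.

(ii) $V_y$ is nondecreasing with respect to $\preceq$. The \emph{fluid policy}
\[
\pi^*(z)=\min P(V_y(z))
\]
is nonincreasing with respect to $\preceq$, hence monotone, and $\pi^*\le p_\infty$.

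(iii) From every state, $\pi^*$ has exactly one closed-loop solution. It is the optimal
trajectory.
\end{theorem}

Thus one more Needy customer calls for at least as much intervention as $p_l$ more Content
customers. This bounds the slopes of the contours.

\begin{corollary}\label{cor:curves}
If $\{\pi^*\le q\}$ is non-empty, there is a nonincreasing, $(1/p_l)$-Lipschitz function
$g_q$ with $\{x>g_q(y)\}\subset\{\pi^*\le q\}\subset\{x\ge g_q(y)\}$. If $C$ is piecewise
linear with $k$ pieces, then at most $k$ such curves, which do not cross, divide
$\bR_+^2$ into regions where $\pi^*$ is constant.
\end{corollary}

Uniqueness of the trajectory does not depend on optimality. In \cite[Theorem 2]{CHS} it is
proved for straight switching boundaries and initial states in $\cC$.

\begin{theorem}\label{thm:unique}
Every monotone policy has exactly one closed-loop solution from every state in $\bR^2_+$.
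Assumption \ref{as:stab} is not needed.
\end{theorem}

\begin{remark}\label{rem:ties}
If $J$ has several minimizers, call the smallest one $p_\infty$ and restrict the controls
to $[p_l,p_\infty]$. All our results apply to the restricted problem. The restriction does
not change $\Phi$ on $[b_\infty,\infty)$. By Lemma \ref{lem:dual}, its extremals with
terminal costate $\gamma_*$ are therefore optimal without the restriction, so $V_T$ and $V$
do not change.
\end{remark}

\subsection{Optimal Transient Policy with Spare Capacity}

Let $p_\infty<\bar p$, as is always the case in \cite{CHS}. Then $w_*=0$. For
$\sigma,\tau\ge0$ define $\Gamma(\sigma,\tau)=(A,B)(\sigma,\tau)$ by
\begin{gather*}
A(0,\tau)=a_*+h\tau,\qquad B(0,\tau)=b_*+\frac h\nu\big(e^{-\nu\tau}+\nu\tau-1\big),\\
\partial_\sigma A=-\mu\big(A-\Phi(B)\big),\qquad \partial_\sigma B=\nu(A+r-B).
\end{gather*}
This system does not involve the state. Its solution is the initial costate when a queue
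forms at time $\sigma$ and lasts for a time $\tau$. Put
\[
F(z,\sigma,\tau)=\Gamma(\sigma,\tau)\cdot z+\lambda\int_0^\sigma[A(u,\tau)-a_*]\,du
+\int_0^\tau\big[\lambda hs-hN-\mu N\big(A(0,s)-\Phi(B(0,s))\big)\big]ds .
\]
Let $\cA^+\supset\cA$ be the set of states from which the constant control $p_\infty$ keeps
the queue empty forever.

\begin{theorem}\label{thm:slack}
Suppose that $p_\infty<\bar p$.

(i) $V$ is continuously differentiable on $\bR^2_+$ and
$V(z)=\max_{\sigma,\tau\ge0}F(z,\sigma,\tau)$. At any maximizer,
$\nabla V(z)=\Gamma(\sigma,\tau)$ and $\pi^*(z)=\min P(B(\sigma,\tau))$.

(ii) If $z\in\cA^+$, then $\tau=0$, $V(z)=\Psi(z)$, and the constant control $p_\infty$ is
optimal. Otherwise the maximizer is unique, $\tau>0$, and at positive times the optimal
queue is non-empty exactly on $(\sigma,\sigma+\tau)$.

(iii) If $z\in\cC$, then $\sigma=0$ and $\tau$ is the only positive root of
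\begin{equation}\label{eq:line}
R(z,\tau):=h(x-N)+h(1-e^{-\nu\tau})y-J_*+(\lambda-\mu N)A(0,\tau)+\mu N\Phi(B(0,\tau)).
\end{equation}

(iv) If $z\notin\cA^+$ and $x<N$, there is $t_0\in[0,\sigma)$ such that the optimal control
is nonincreasing on $(0,t_0)$ and nondecreasing on $(t_0,\infty)$.
\end{theorem}

Part (iii) recovers \cite[Theorem 1]{CHS}, and parts (i) and (ii) supply the solution in
$\cN$. By (iv), intervention peaks before the queue forms. This extends the two-switch
bound of \cite[Proposition 9]{CHS} from linear costs to a statement about all convex costs.

\subsection{Optimal Transient Policy When Capacity Binds}

If $\bar p<p_\infty$, then $w_*>0$ and $z_*=(N,\bar y)$. By \eqref{eq:ell}, idle servers
are now costly too. Let $T_*\le\infty$ be the first time at which the optimal trajectory
equals $z_*$.

\begin{theorem}\label{thm:bind}
Suppose that $p_l<\bar p<p_\infty$ and that $C$ is differentiable at $\bar p$.

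(i) From every $z\ne z_*$, the optimal $x(t)-N$ changes sign infinitely often on $(0,T_*)$.

(ii) $V$ is continuously differentiable and strictly convex.

(iii) Suppose also that $C$ is affine near $\bar p$, so that $P(b_*)=[p_-,p_+]$ with
$p_-<\bar p<p_+$. Then $T_*<\infty$. From every $z\neq z_*$ and for every $t<T_*$, both
$\{p\le p_-\}$ and $\{p\ge p_+\}$ have positive measure in $(t,T_*)$.
\end{theorem}

By (ii), no two states share the same costates, so the lines \eqref{eq:line} of constant
costate have no counterpart. In the linear example of \cite{CHS}, where $N=50$, $\mu=1/4$,
$r=1$ and $C(p)=5(0.2-p)$ on $[0.1,0.2]$, part (iii) applies whenever $10<\lambda<11.25$.

\section{Time-Varying Arrivals}\label{sec:tv}

On a finite horizon, convexity and monotonicity need neither stationarity nor stability.
Theorem \ref{thm:main} is derived from the following result, which does not use Assumption
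\ref{as:stab}.

\begin{proposition}\label{prop:tv}
Let $\lambda(\cdot)\ge0$ be bounded and measurable on $[0,T]$. Let $\gamma_T=(a_T,b_T)$
satisfy $b_T\ge b_\infty$ and $a_T\ge\Phi(b_T)$. Let $U_t(z)$ be the infimum of
$\int_t^TL\,ds+\gamma_T\cdot z(T)$ given $z(t)=z$. Consider extremals with
$\gamma(T)=\gamma_T$.

(i) An extremal exists from every $(t,z)$. Every extremal attains $U_t(z)$ and satisfies
$\gamma(s)\in\partial U_s(z(s))$ for all $s\in[t,T]$. Each $U_t$ is convex.

(ii) Extremals that start at time $t$ from distinct states $z\preceq z'$ satisfy
$b(t)\le b'(t)$.
\end{proposition}

\section{Performance in the Stochastic System}\label{sec:stoch}

The $n$th system has arrival rate $n\lambda$ and $nN$ servers. Let $Z^n=(X^n,Y^n)$ be its
state divided by $n$, with deterministic $Z^n(0)=z^n\to z$. Policies may now depend on the
history: a policy is any predictable process $p^n$ with values in $[p_l,p_u]$. The process
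$Z^n$ jumps by $\eta_j/n$ at rate $n\Lambda_j(Z^n,p^n)$, where
\[
(\eta_j)=\big((1,0),(1,-1),(-1,0),(-1,1)\big),\qquad
(\Lambda_j)=\big(\lambda,\ \nu y,\ (1-p)D(x),\ pD(x)\big).
\]
The unscaled expected cost on $[0,T]$, with terminal cost $\Psi$ and less the constant
$nJ_*T$, is
\[
\cG^n_T(\pi)=n\,\bE\Big[\int_0^T\big(L(Z^n,p^n)-J_*\big)dt+\Psi(Z^n(T))\Big].
\]
Let $\cG^{n,*}_T$ be its infimum over all policies.

\begin{theorem}\label{thm:limit}
(i) Under any monotone policy, $Z^n$ converges in probability, uniformly on $[0,T]$, to the
closed-loop solution from $z$. This part does not need Assumption \ref{as:stab}.

(ii) $\cG_T^{n,*}\ge nV_T(z^n)$ for all $n$. Under the hypotheses of Theorem
\ref{thm:slack} or Theorem \ref{thm:bind},
\[
\limsup_{n\to\infty}\frac{\cG^n_T(\pi^*)-\cG^{n,*}_T}{n}\le V(z)-V_T(z),
\]
and the right side tends to $0$ as $T\to\infty$.
\end{theorem}

With spare capacity the gap is much smaller. Let $\cS$ be the curve of states from which
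the constant control $p_\infty$ leads to the point $(N,\bar y)$.

\begin{theorem}\label{thm:gap}
Suppose that $p_\infty<\bar p$, that $z\notin\cS$, and that $T$ exceeds the time at which
the optimal trajectory from $z$ enters $\cA$.

(i) For large $n$, $\ nV(z^n)\le\cG_T^{n,*}\le\cG_T^n(\pi^*)\le nV(z^n)+O(1)$.

(ii) Suppose that $z\in\cC$, or that $C$ is piecewise linear and $z$ lies outside a certain
finite union of curves. Then $\cG_T^{n,*}$ and $\cG_T^n(\pi^*)$ both equal
$nV(z^n)+\kappa(z)+o(1)$ for a constant $\kappa(z)$. In particular,
$\cG_T^n(\pi^*)-\cG_T^{n,*}\to0$. For $z\in\cC$, with $y$ and $p$ taken along the optimal
trajectory,
\begin{equation}\label{eq:kappa}
\kappa(z)=\frac h2\int_0^\tau
\frac{\lambda+\mu N(1-p)+(\nu y+\mu Np)\,e^{-2\nu(\tau-t)}}
{\mu N(\bar p-p)+(\mu Np-\nu y)\,e^{-\nu(\tau-t)}}\,dt .
\end{equation}
\end{theorem}

\section{Discussion and Future Work}\label{sec:disc}

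Under Assumptions \ref{as:cost} and \ref{as:stab}, the optimal intervention is determined
by one monotone index, $V_y$. Under the hypotheses of Theorems \ref{thm:slack} and
\ref{thm:bind}, the sign of $p_\infty-\bar p$ decides whether there is at most one period
of congestion or infinitely many.

Those two theorems omit the case $p_\infty=\bar p$, and the case where $\bar p<p_\infty$ is
a corner of $C$. This excludes countably many values of $\lambda$, for which Theorem
\ref{thm:main} still holds. Our stochastic results concern fixed horizons. We do not prove
that the exact optimal policy of the stochastic system is monotone, and we have no rate for
its optimality gap when capacity binds.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{EC.\arabic{section}}
\begin{center}\Large\bf E-Companion: Proofs\end{center}

The letters $c$ and $K$ denote positive constants that may change from line to line.
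Subgradients are taken relative to $\bR^2_+$. We use four elementary facts.
\begin{itemize}
\item[(F1)] Call $\dot u=M(t)u+e(t)$ \emph{cooperative} if $M$ is bounded with nonnegative
off-diagonal entries and $e\ge0$. Such a system preserves $u\ge0$. In a nonnegative
solution, a coordinate that is positive or receives positive input is positive from then
on.
\item[(F2)] A Lipschitz function has derivative zero a.e.\ on each of its level sets.
\item[(F3)] Let $U$ be convex. If $z(\cdot)$ and $U(z(\cdot))$ are differentiable at $t$,
then $\frac d{dt}U(z(t))=\gamma\cdot\dot z(t)$ for \emph{every}
$\gamma\in\partial U(z(t))$. Indeed, $U(z(s))-\gamma\cdot z(s)$ is smallest at $s=t$.
\item[(F4)] If $u(t)$ converges as $t\to\infty$ and $\dot u$ is Lipschitz, then
$\dot u\to0$.
\end{itemize}

\section{Proofs of Lemmas and Propositions}

\begin{proof}[Proof of Lemma \ref{lem:one}]
Let $\eps=\mu N(\bar p-\hat p)$. Then $\dot y\le-\nu(y-\bar y)-\eps$. So there is
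$t_1\le y(0)/\eps$ with $y>\bar y$ before $t_1$ and $y<\bar y$ after $t_1$. By
\eqref{eq:xd}, $x$ increases strictly on $[0,t_1]$, and after $t_1$ we have $\dot x<0$
whenever $x\ge N$. Finally, $\dot x+\dot y\le\lambda$ always, and
$\dot x+\dot y=\mu N(p-\bar p)\le-\eps$ while $x\ge N$. The claims follow.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:avg}]
For $m\ge0$ let
\begin{equation}\label{eq:M}
M_m=\begin{pmatrix}-m&\nu\\ p_*m&-\nu\end{pmatrix}.
\end{equation}
The matrix $M_\mu$ is stable. Use the control $p_l$ until the state is in $\cA$ (Lemma
\ref{lem:one}), and $p_*$ afterwards. Since $p_*\le\bar p$, we have
$\dot y\le-\nu(y-\bar y)$, and by \eqref{eq:xd} the state stays in $\cA$. There
$\dot z=M_\mu(z-z_*)$, so $\ell=\mu w_*(N-x)$ is zero or decays exponentially. Hence $W$ is
locally bounded.

By \eqref{eq:ell}, $\int_0^T(L-J_*)\,dt=\Psi(z(0))-\Psi(z(T))+\int_0^T\ell\,dt$. Since $x$
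is Lipschitz and $y$ is bounded, $\Psi(z(T))\le K+K(\int_0^T(x-N)^+dt)^{1/2}$. So the limit
is $+\infty$ if $\int_0^\infty\ell\,dt=\infty$.

Suppose that $\int_0^\infty\ell\,dt<\infty$. If $w_*>0$, then $|x-N|$ is integrable. Two
uses of (F4) give $x\to N$ and $\dot x\to0$, so $z\to z_*$ by \eqref{eq:xd}. If $w_*=0$,
write $\dot z=M_\mu(z-z_*)+e$, where $|e|\le K(x-N)^++D(x)|p-p_*|$. In this case
$\Delta(\cdot,b_*)$ vanishes only at $p_*$, so $|e|\le\eps+K_\eps\ell$ for every $\eps>0$.
Hence $\limsup|z-z_*|\le K\eps$, and again $z\to z_*$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
(i) Write $\omega=\omega(b)$, so that $\dot b=\nu(\omega-w)$. By (F3), applied to $-\Phi$,
we have $\frac d{dt}\Phi(b)=q\dot b$ a.e., where $q=\min P(b)\in(0,1)$. With primes for
derivatives in reversed time,
\begin{equation}\label{eq:w}
w'=h\theta-[\mu(1-\theta)+q\nu]\,w+q\nu\,\omega,\qquad \omega'=(1-q)\nu(w-\omega).
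\end{equation}
This system is cooperative, so it preserves $w\ge0$, $\omega\ge0$.

(ii) Expand $L+\gamma\cdot f+\dot\gamma\cdot z$. The terms in $y$ cancel, which leaves
\[
h(x-N)^++\lambda a+D(x)[\Delta(p,b)-w]+\mu wx-\theta x(h+\mu w).
\]
Now use $\mu x-D(x)=\mu(x-N)^+$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tv}]
We may take $t=0$.

(i) The measurable pairs $(p,\theta)$ with values in $[p_l,p_u]\times[0,1]$ form a convex
set that is compact and metrizable in the weak topology of $L^2[0,T]$. Each pair determines
$z$ forward from the initial state and $\gamma$ backward from $\gamma_T$. Both equations
are affine in $(p,\theta)$ with Lipschitz coefficients. By Arzel\`a--Ascoli and uniqueness
of solutions, weak convergence of the pairs implies uniform convergence of $(z,\gamma)$.
Map $(p,\theta)$ to the set of pairs $(p',\theta')$ with
\begin{equation}\label{eq:comp}
\int_0^T\big[(x-N)^+-\theta'(x-N)+\Delta(p',b)\big]\,dt=0 .
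\end{equation}
The integrand is nonnegative and convex in $(p',\theta')$, so this set is convex. It
contains $(\min P(b),\mathbf 1_{\{x>N\}})$. The integral is jointly lower semicontinuous,
so the map has a closed graph. A set-valued map of a compact convex subset of a locally
convex space into itself, with non-empty convex values and closed graph, has a fixed point
\cite{Gl}. A fixed point is an extremal.

Fix an extremal. By Lemma \ref{lem:dual}, any trajectory that starts from $\tilde z$ at
time $s$ costs
\[
\gamma(s)\cdot\tilde z+\int_s^T[\lambda a-N\theta(h+\mu w)]\,dt+\int_s^TG\,dt .
\]
Here $G\ge0$, and $G=0$ along the extremal. So the extremal is optimal and
$\gamma(s)\in\partial U_s(z(s))$. A function with a subgradient at every point is convex.

(ii) Let $\delta$ denote a primed quantity minus the unprimed one. Suppose that
$\delta b(0)<0$. Since $\delta b(T)=0$, there is a first zero $t_1$ of $\delta b$. On
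$[0,t_1)$ we have $\delta p\ge0$ a.e. Put $u=\delta x$ and $v=\delta y+p_l\,\delta x$, and
write $D(x')-D(x)=mu$ with $m(t)\in[0,\mu]$. Then
\begin{align*}
\dot u&=-(m+\nu p_l)u+\nu v,\\
\dot v&=[\nu p_l(1-p_l)+(p-p_l)m]\,u-\nu(1-p_l)v+D(x')\,\delta p .
\end{align*}
This system is cooperative, and $(u,v)(0)$ is nonnegative and nonzero. So $u>0$ and
$v\ge0$ on $(0,t_1)$. Subgradients of a convex function are monotone, so by (i)
\[
0\le\delta x\,\delta a+\delta y\,\delta b=u(\delta a-p_l\,\delta b)+v\,\delta b .
\]
Hence $\delta a\ge p_l\,\delta b$ on $(0,t_1)$. Therefore
$\frac d{dt}\delta b=\nu(\delta b-\delta a)\le\nu(1-p_l)\delta b<0$ there, which
contradicts $\delta b(t_1)=0$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

We first pass to the infinite horizon, then prove uniqueness, and then verify the policy.
Call an extremal on $[0,\infty)$ \emph{supporting} if its control is optimal and, for all
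$t$, we have $w\ge0$, $b\ge b_\infty$ and $\gamma(t)\in\partial V(z(t))$.

\begin{lemma}\label{lem:inf}
$V$ is convex and locally Lipschitz, and $V_T\uparrow V$. From every state there is a
supporting extremal, and every supporting extremal is bounded. If $z_k\to z$, then
supporting extremals from $z_k$ have a subsequence whose states and costates converge
locally uniformly to those of a supporting extremal from $z$. If $\gamma(0)$ is determined
by $z(0)$ for all initial states, then $V\in C^1$ and $\gamma(t)=\nabla V(z(t))$.
\end{lemma}

\begin{proof}
Apply Proposition \ref{prop:tv} with $\gamma_T=\gamma_*$. By Lemma \ref{lem:dual},
$b\ge b_\infty\ge0$ and $a\ge\Phi(b)\ge0$. Since $0\le V_{T-t}\le V$, the subgradient
inequality gives
\begin{equation}\label{eq:bd}
a(t)+b(t)\le V\big(z(t)+(1,1)\big).
\end{equation}
So the convex functions $V_T$ are equi-Lipschitz on bounded sets. They increase, locally
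uniformly, to a convex function $\bar V\le V$.

Take extremals from $z$ with horizons $T_k\to\infty$. By \eqref{eq:bd}, along a subsequence
$(z,\gamma)$ converges locally uniformly and $(p,\theta)$ converges weakly on bounded
intervals. By lower semicontinuity of \eqref{eq:comp}, the limit is an extremal. It has
$w\ge0$, $b\ge b_\infty$ and $\gamma(t)\in\partial\bar V(z(t))$. Since $\ell$ is convex in
$p$, it also satisfies $\Psi(z)+\int_0^S\ell\,dt\le\bar V(z)$ for every $S$. Thus
$\bar V=V$ and the limit is supporting.

Every supporting extremal satisfies \eqref{eq:bd} and has $z(t)\to z_*$, so it is bounded.
The statement about $z_k\to z$ follows by the same limit argument and the continuity of
$V$. If $\gamma(0)$ is a function of $z(0)$, that statement makes it continuous. A convex
function with a continuous selection of subgradients is $C^1$. Tails of supporting
extremals are supporting, so $\gamma(t)=\nabla V(z(t))$.
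\end{proof}

Tails of optimal controls are optimal. So along any optimal trajectory
\begin{equation}\label{eq:dp}
\int_0^T(L-J_*)\,dt=V(z(0))-V(z(T)).
\end{equation}

\begin{lemma}\label{lem:breg}
Let $(z,p,\gamma,\theta)$ be supporting, and let $(\tilde z,\tilde p)$ be optimal from any
state. Then
\begin{equation}\label{eq:breg}
\int_0^\infty G(t,\tilde z,\tilde p)\,dt\le
V(\tilde z(0))-V(z(0))-\gamma(0)\cdot(\tilde z(0)-z(0)).
\end{equation}
If the right side is zero, then $\theta\,(\tilde x-N)=(\tilde x-N)^+$ and $\tilde p=p$ a.e.
Moreover, $z(t)=(N,\bar y)$ for a.e.\ $t$ at which $b(t)$ is a kink.
\end{lemma}

\begin{proof}
Let $\beta(t)\ge0$ be the right side of \eqref{eq:breg} with $t$ in place of $0$. Integrate
\eqref{eq:id} along both trajectories, subtract, and use \eqref{eq:dp}. This gives
$\int_0^TG\,dt=\beta(0)-\beta(T)\le\beta(0)$.

If $\beta(0)=0$, then $G=0$ a.e. So $\theta\,(\tilde x-N)=(\tilde x-N)^+$ and
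$\tilde p\in P(b)$ a.e. It remains to consider the set $E$ of times at which $b$ equals a
given kink $\hat b$. Since $b_\infty$ is not a kink, we may assume $\omega(\hat b)>0$. By
(F2), the following hold in turn a.e.\ on $E$. First $\dot b=0$, so $a=\hat b-r$ and
$w=\omega(\hat b)$. Then $\dot a=0$, so $0<\theta<1$ by \eqref{eq:co}. Hence $\tilde x=N$,
then $\tilde y=\bar y$ by \eqref{eq:xd}, and finally $\tilde p=\bar p$. The same applies to
$(z,p)$. There are only countably many kinks.
\end{proof}

Define the continuous function $H(z,\gamma)=\min_p\{L(z,p)+\gamma\cdot f(z,p)\}-J_*$. Then
\begin{equation}\label{eq:H}
L(z,p)-J_*+\gamma\cdot f(z,p)=H(z,\gamma)+D(x)\Delta(p,b).
\end{equation}

\begin{lemma}\label{lem:hjb}
$H(z,\gamma)\le0$ for every $\gamma\in\partial V(z)$. Along a supporting extremal,
$H(z(t),\gamma(t))=0$ for all $t\geq 0$.
\end{lemma}

\begin{proof}
Follow the optimal trajectory from $z$. By \eqref{eq:dp} and the subgradient inequality,
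$\int_0^t(L-J_*+\gamma\cdot f)\,ds\le0$. So $\int_0^tH(z(s),\gamma)\,ds\le0$. Divide by $t$
and let $t\downarrow0$. The second claim holds a.e.\ by \eqref{eq:dp}, (F3) and
\eqref{eq:H}, and everywhere by continuity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) This follows from Lemma \ref{lem:inf}, and from Lemma \ref{lem:breg} with
$\tilde z(0)=z(0)$.

(ii) Integrate Proposition \ref{prop:tv}(ii) along vertical segments. For each $\eps>0$
this shows that $V_T(x,y+\eps)-V_T(x,y)$ is nondecreasing with respect to $\preceq$. Let
$T\to\infty$, divide by $\eps$, and let $\eps\downarrow0$. Also
$V_y(z)\ge b(0)\ge b_\infty$. Since $P$ is nonincreasing, the claims about $\pi^*$ follow.

(iii) A closed-loop solution exists; see Section \ref{ec:fil}. Take any one. For $t>0$ the
state is interior. At an interior point, $V_y$ is the second coordinate of a subgradient.
Both $\partial V$ and $P$ have closed graphs, and $\partial V$ is locally bounded in the
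interior. So all limit values of $\pi^*$ at $z(t)$ lie in
$\bigcup\{P(b):(a,b)\in\partial V(z(t))\}$. This union is an interval, so it contains
$\Pi(z(t))$. For a.e.\ $t$ we therefore have $p(t)\in P(b)$ for some
$\gamma=(a,b)\in\partial V(z(t))$. By \eqref{eq:ell}, (F3), \eqref{eq:H} and Lemma
\ref{lem:hjb},
\[
\ell+\frac d{dt}W(z)=L-J_*+\gamma\cdot f=H(z,\gamma)\le0 .
\]
As $W\ge0$, we get $\int_0^\infty\ell\,dt\le W(z(0))$. So the solution is optimal, and it
is unique by (i).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:curves}]
Put $g_q(y)=\inf\{x\ge0:\pi^*(x,y)\le q\}$. For $y'<y$ we have
$(x,y')\preceq(x,y)\preceq(x+(y-y')/p_l,\,y')$. Hence $g_q$ is finite and
$g_q(y)\le g_q(y')\le g_q(y)+(y-y')/p_l$. If $C$ is piecewise linear, $\min P(b)$ is always
one of the $k+1$ endpoints of the pieces, and the sets $\{\pi^*\le q\}$ are nested.
\end{proof}

\section{Filippov Solutions and Proof of Theorem \ref{thm:unique}}\label{ec:fil}

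Extend a monotone policy to the plane by $\pi(x^+,y^+)$. The field $f(z,\pi(z))$ is
Lebesgue measurable and has linear growth. Any such field has a Filippov solution on
$[0,\infty)$ from every point \cite[\S7]{Fi}. This solution is driven by a control in
$[p_l,p_u]$, so it stays in $\bR^2_+$, and it is a closed-loop solution.

\begin{proof}[Proof of uniqueness]
Use the coordinates $x\ge0$ and $v=\lambda+\nu y-D(x)$. Since $y$ is nondecreasing in both,
the function $g(x,v)=\lambda-(1-\pi)D(x)$ is nonincreasing in both. Let $\cI(x,v)$ be the
interval between the lower and upper limits of $g$ at $(x,v)$. By \eqref{eq:xdd}, every
closed-loop solution satisfies
\[
\dot x=v,\qquad \dot v=\nu\hat g-m(x)v,\qquad \hat g(t)\in\cI(x(t),v(t)),\qquad
m(x)=\nu+\mu\mathbf 1_{\{x<N\}} .
\]
Let $E$ be the countable set of $x$ at which $g(\cdot,q)$ is discontinuous for some
rational $q$. If $x\notin E$, $v<q<v'$ and $q$ is rational, then
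\begin{equation}\label{eq:ord}
\max\cI(x,v')\le g(x,q)\le\min\cI(x,v).
\end{equation}
It suffices to prove uniqueness for a short time from each point $(x_0,v_0)$.

\emph{Case 1: $v_0\ne0$, or $0\notin\cI(x_0,0)$.} On some interval $(0,\eps]$, any two
solutions have $v$ of the same strict sign. So $x$ can serve as the independent variable,
and $v^2/2$ is Lipschitz in $x$ with derivative $\nu\hat g-m(x)v$. By \eqref{eq:ord}, for
a.e.\ $x$ the solution with the larger $v$ has the smaller derivative. Hence
$|v_1^2-v_2^2|$ is nonincreasing in the direction of motion. It vanishes at $x_0$, so
$v_1=v_2$ as functions of $x$. The relation $t=\int dx/v$ shows that the solutions agree.

\emph{Case 2: $v_0=0$ and $0\in\cI(x_0,0)$.} Let $g_0(x)$ be the point of
$[g(x,0+),g(x,0-)]$ nearest to $0$. For $x>x_0$ we have $g(x,0+)\le\min\cI(x_0,0)\le0$, so
$g_0(x)\le0$. Likewise $g_0(x)\ge0$ for $x<x_0$. Hence the energy
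$\mathcal E=v^2/2-\nu\int_{x_0}^xg_0$ is at least $v^2/2$, and it starts at $0$. At times
when $v=0$ its derivative is $0$. For a.e.\ $t$ with $v\ne0$, the point $x(t)$ avoids any
given null set, in particular $E$. At those times \eqref{eq:ord} gives
$\dot{\mathcal E}=\nu v(\hat g-g_0(x))-m(x)v^2\le0$. So $v\equiv0$ and the solution is
constant.
\end{proof}

\section{Proof of Theorem \ref{thm:slack}}

Let $\gamma^{\sigma,\tau}$ be the costate for $\theta=\mathbf 1_{(\sigma,\sigma+\tau)}$
that equals $\gamma_*$ from time $\sigma+\tau$ on. Solving \eqref{eq:co} backward gives
$\gamma^{\sigma,\tau}(0)=\Gamma(\sigma,\tau)$.

\emph{Parts (i) and (ii).} Take a supporting extremal from $z$. Since $b\ge b_\infty$, its
control is at most $p_\infty<\bar p$. By Lemma \ref{lem:one},
$\theta=\mathbf 1_{(\sigma,\sigma+\tau)}$ a.e., where $(\sigma,\sigma+\tau)$ is the set of
positive times with a queue. After $\sigma+\tau$, the functions $\beta=b-b_*\ge0$ and
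$\alpha=a-a_*\ge\Phi(b)-\Phi(b_*)\ge0$ satisfy $\dot\alpha\ge\mu(\alpha-p_u\beta)$ and
$\dot\beta=\nu(\beta-\alpha)$. Fix $q\in(p_u,1)$ and put $u=\alpha/\mu+q\beta/\nu$. Then
\[
\dot u\ge(1-q)\alpha+(q-p_u)\beta\ge cu .
\]
Since $u$ is bounded, it vanishes. So $\gamma=\gamma^{\sigma,\tau}$. This costate is
determined by the optimal trajectory, which is unique. By Lemma \ref{lem:inf}, $V\in C^1$
and $\nabla V(z)=\Gamma(\sigma,\tau)$. Also $p=p_\infty$ and $\ell=0$ after $\sigma+\tau$.

Now take any $(\sigma',\tau')$. Integrate \eqref{eq:id} with the costate
$\gamma^{\sigma',\tau'}$ along the optimal trajectory, up to a time $T$ beyond both
intervals. Since $J_*=\lambda a_*$, the result is
\[
V(z)=F(z,\sigma',\tau')+\int_0^TG\,dt .
\]
By Lemma \ref{lem:dual}(i), $G\ge0$, so $V\ge F$. Equality holds at $(\sigma,\tau)$.
Equality at $(\sigma',\tau')$ forces
$\mathbf 1_{(\sigma',\sigma'+\tau')}=\mathbf 1_{\{x>N\}}$ a.e., which identifies the
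maximizers. If $\tau=0$, then $p\equiv p_\infty$ and $z\in\cA^+$. Conversely, from $\cA^+$
the control $p_\infty$ has $\ell\equiv0$ and is optimal.

\emph{Part (iii).} Differentiation gives $\partial_\tau F(z,0,\tau)=R(z,\tau)$. So
$R(z,\tau)=0$ whenever the maximizer is $(0,\tau)$ with $\tau>0$. Let
$\vartheta=1-e^{-\nu\tau}$ and $p=\min P(B(0,\tau))$. Then
$\partial_\tau\Gamma(0,\tau)=h(1,\vartheta)$, and unless $B(0,\tau)$ is a kink,
\begin{equation}\label{eq:chi}
\partial_\tau R=-h\chi,\qquad \chi:=\mu N(\bar p-p\vartheta)-\nu y(1-\vartheta).
\end{equation}
Hence
$\partial_\vartheta R=hy-\frac{h\mu N}{\nu}\big[\bar p+(\bar p-p)\frac{\vartheta}{1-\vartheta}\big]$.
This decreases in $\vartheta$, because $p$ is nonincreasing and $p<\bar p$. So $R$ is
concave in $\vartheta$. Since $R(z,0)=h(x-N)>0$, there is only one positive root.

\emph{Part (iv).} Consider $\gamma^{\sigma,\tau}$ for any $\sigma,\tau>0$. On
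$[\sigma,\sigma+\tau)$ we have $\dot b=-h(1-e^{-\nu(\sigma+\tau-t)})<0$. By \eqref{eq:w}
and (F1), $w>0$ on $[0,\sigma]$. On that interval
$\frac d{dt}(e^{-\nu t}\dot b)=-\nu\mu e^{-\nu t}w<0$. So $\dot b$ has at most one zero
$t_0$ in $[0,\sigma+\tau)$. It lies before $\sigma$, and $\dot b$ is positive before it and
negative after it. If there is no zero, put $t_0=0$. The claim follows from
$p\in P(b)$. \qed

\section{Proof of Theorem \ref{thm:bind}}

Take a supporting extremal, and write $\xi=x-N$. If $T_*<\infty$, the state stays at $z_*$
afterwards, since the control $\bar p$ then has $\ell=0$. Before $T_*$, every zero of $\xi$
has $\dot\xi\ne0$ by \eqref{eq:xd}. So $\theta=\mathbf 1_{\{\xi>0\}}$ a.e.\ on $[0,T_*)$.

\emph{Step 1: $\gamma(t)\to\gamma_*$ as $t\to T_*$.} We have
$H(z_*,\gamma)=-\mu N\Delta(\bar p,b)$. Since $C$ is differentiable at $\bar p$, this
vanishes only for $b=b_*$. The costate is bounded and $z(t)\to z_*$, so Lemma
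\ref{lem:hjb} gives $b(t)\to b_*$ as $t\to\infty$. By (F4), $\dot b\to0$, that is,
$a\to a_*$. If $T_*<\infty$, the same identity gives $b\equiv b_*$, and hence
$a\equiv a_*$, on $[T_*,\infty)$.

\emph{Step 2: part (i).} Otherwise $\xi$ has a strict sign $s\in\{-1,1\}$ on some interval
$(t_1,T_*)$. If $s=1$, then $\dot a=-h$. If $s=-1$, then $\dot a=\mu w\to\mu w_*>0$. As $a$
converges, $T_*<\infty$. After increasing $t_1$, the difference $a-a_*$ has sign $s$ on
$(t_1,T_*)$. So does
\[
b(t)-b_*=\nu\int_t^{T_*}e^{-\nu(u-t)}(a(u)-a_*)\,du .
\]
Hence $s(p-\bar p)\le0$. On this interval $\dot z=M_m(z-z_*)+(0,(p-\bar p)D(x))$, with
$M_m$ from \eqref{eq:M}, where $m=0$ if $s=1$ and $m=\mu$ if $s=-1$. Since $z(T_*)=z_*$,
\[
\xi(t)=-\int_t^{T_*}\big[e^{(t-u)M_m}\big]_{12}\,(p(u)-\bar p)D(x(u))\,du .
\]
The matrix $M_m$ has real eigenvalues $\zeta_1>\zeta_2$, and
$[e^{tM_m}]_{12}=\nu(e^{\zeta_1t}-e^{\zeta_2t})/(\zeta_1-\zeta_2)$ is negative for $t<0$.
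Thus $s\xi\le0$, a contradiction.

\emph{Step 3: part (ii).} Two supporting extremals from the same state have the same
$\theta$ on $[0,T_*)$. In reversed time, the difference of their costates satisfies
\[
\delta a'=-\mu(1-\theta)(\delta a-q\,\delta b),\qquad \delta b'=\nu(\delta a-\delta b),
\]
where $q(t)\in[p_l,p_u]$ is a chord slope of $\Phi$. So $\max\{|\delta a|,|\delta b|\}$ is
nondecreasing in $t$. By Step 1 it is zero. Lemma \ref{lem:inf} gives $V\in C^1$.

Suppose that $V$ is affine on a segment. Choose distinct points $z(0)\ne z_*$ and
$\tilde z(0)$ in its relative interior. The right side of \eqref{eq:breg} is then zero. By
Lemma \ref{lem:breg}, the two optimal trajectories use the same control, and $\tilde x=N=x$
whenever $\xi$ changes sign. By (i), $\delta x=\tilde x-x$ therefore has infinitely many
zeros. On the other hand,
\[
\tfrac{d}{dt}\delta x=-m\,\delta x+\nu\,\delta y,\qquad
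\tfrac{d}{dt}\delta y=pm\,\delta x-\nu\,\delta y,\qquad m(t)\in[0,\mu].
\]
This homogeneous system is cooperative, and its solution never vanishes. At a zero of
$\delta x$ we thus have $\delta y\ne0$, and by (F1) $\delta x$ is nonzero forever after.
This is a contradiction.

\emph{Step 4: part (iii).} Put $\rho=|\xi|^{1/2}+|\dot\xi|$, which is a continuous function
of the state and vanishes only at $z_*$. Near $z_*$, equation \eqref{eq:xdd} reads
\begin{equation}\label{eq:ful}
\ddot\xi=\nu\mu N(p-\bar p)+O(|\xi|+|\dot\xi|).
\end{equation}
Given a state with small $\rho$ and a number $k\ge1$, join $(\xi,\dot\xi)$ to $(0,0)$ in
time $k\rho$ by a cubic polynomial. Along it $|\xi|\le2k\rho^2$, $|\dot\xi|\le3\rho$ and
$|\ddot\xi|\le10/k$. The cubic determines $y$ through \eqref{eq:xd} and $p$ through
\eqref{eq:xdd}. Fix $k$ large. For small $\rho$, \eqref{eq:ful} gives $p\in[p_-,p_+]$. So
the control is admissible and $\ell\le K|\xi|$. Hence $W\le K\rho^3$ near $z_*$.

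Along the optimal trajectory $\ddot\xi$ is bounded, so
\[
\int_t^{t+u}|\xi|\,ds\ge c\big(u|\xi(t)|+u^2|\dot\xi(t)|\big)-Ku^3 .
\]
Take $u=\eps\rho(t)$ with a small fixed $\eps$. Since
$\rho|\xi|+\rho^2|\dot\xi|\ge\frac34\rho^3$ and $\ell\ge c|\xi|$, the value of $W$ drops by
at least $c\rho(t)^3$ on $[t,t+\eps\rho(t)]$. Start at a large time $t_0$, and let
$t_{i+1}=t_i+\eps\rho(t_i)$. Then $W(z(t_i))$ decays geometrically, and so does
$\rho(t_i)\le KW(z(t_i))^{1/3}$. Thus $t_i$ has a finite limit, at which $\rho=0$. So
$T_*<\infty$.

Finally, $b_*$ is a kink. By Lemma \ref{lem:breg}, $b\ne b_*$ a.e.\ on $[0,T_*)$, so
$p\notin(p_-,p_+)$ a.e.\ there. If only one of the two alternatives in (iii) occurred near
$T_*$, then $\xi$ would be strictly convex or strictly concave near $T_*$ by
\eqref{eq:ful}. But its zeros accumulate at $T_*$, by (i) and because they are isolated in
$[0,T_*)$. \qed

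\section{Proofs of Theorems \ref{thm:limit} and \ref{thm:gap}}

Under any policy, $Z^n(t)=z^n+\int_0^tf(Z^n,p^n)\,ds+M^n(t)$ for a martingale $M^n$. The
numbers of arrivals and of service completions on $[0,T]$ are dominated by Poisson variables
with means $O(n)$. The number of returns is at most $nY^n(0)$ plus the number of
completions. So the number of jumps has $k$th moment $O(n^k)$. By the
Burkholder--Davis--Gundy inequality, uniformly over policies,
\begin{equation}\label{eq:mom}
\bE\sup_{t\le T}|M^n|^6\le Kn^{-3},\qquad \bE\sup_{t\le T}|Z^n|^2\le K .
\end{equation}
Since $\gamma\cdot z$ is linear in $z$, the integrated form of \eqref{eq:id} holds in
expectation for $Z^n$ and any deterministic costate.

\begin{proof}[Proof of Theorem \ref{thm:limit}]
(i) Let $Z_k$ be piecewise constant paths in $\bR^2_+$ such that
\[
\sup_{t\le T}\Big|Z_k(t)-z-\int_0^tf(Z_k,\pi(Z_k))\,ds\Big|\to0 .
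\]
By Gronwall's inequality and Arzel\`a--Ascoli, any subsequence has a further subsequence
along which $Z_k$ converges uniformly and $\pi(Z_k)$ converges weakly. By Fatou's lemma,
the weak limit lies a.e.\ between the lower and upper limits of $\pi(Z_k(t))$. So the limit
path is a closed-loop solution $z(\cdot)$, which is unique by Theorem \ref{thm:unique}.
Hence for each $\eps>0$ there is $\delta>0$ such that $|z^n-z|+\sup|M^n|\le\delta$ implies
$\sup|Z^n-z(\cdot)|<\eps$. By \eqref{eq:mom},
\begin{equation}\label{eq:conc}
\bP\Big(\sup_{t\le T}|Z^n(t)-z(t)|\ge\eps\Big)=O(n^{-3}).
\end{equation}

(ii) Use \eqref{eq:id} with the costate of a horizon-$T$ extremal from $z^n$. This gives
$\cG^n_T(\pi)/n=V_T(z^n)+\bE\int_0^TG\,dt\ge V_T(z^n)$.

Now apply $\pi^*$, and use the supporting extremal from $z$. By (i), Theorem
\ref{thm:main}(iii) and \eqref{eq:mom}, $\bE\sup|Z^n-z(\cdot)|\to0$. The term
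$\Delta(\pi^*(Z^n),b)$ is bounded. It is also at most $|V_y(Z^n)-b|$, which tends to zero
in probability because $V\in C^1$. So $\bE\int_0^TG\,dt\to0$, and \eqref{eq:id} gives
$\cG^n_T(\pi^*)/n\to\Psi(z)+\int_0^T\ell\,dt\le V(z)$. Finally, $V_T\uparrow V$.
\end{proof}

For Theorem \ref{thm:gap} we need second derivatives. A map $\varphi$ is \emph{strictly
differentiable} at $z$ if
$\varphi(z_2)-\varphi(z_1)=\nabla\varphi(z)(z_2-z_1)+o(|z_2-z_1|)$ as $z_1,z_2\to z$. The
concave function $\Phi$ has this property at every point that is not a kink.

\begin{lemma}\label{lem:reg}
Let $p_\infty<\bar p$ and $z\notin\cS$. Then $\nabla V$ is Lipschitz near every point of
the optimal trajectory $z(\cdot)$. In the cases of Theorem \ref{thm:gap}(ii), $\nabla V$ is
strictly differentiable at $z(t)$ for a.e.\ $t$. For a.e.\ $t$ with $z(t)\in\cC$, in the
notation of \eqref{eq:chi} for that state,
\begin{equation}\label{eq:hess}
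\nabla^2V=\frac h\chi\begin{pmatrix}1&\vartheta\\ \vartheta&\vartheta^2\end{pmatrix}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Lipschitz continuity.} By the proof of Lemma \ref{lem:one}, an optimal trajectory
through $(N,\bar y)$ never has a queue, so it uses $p_\infty$ and starts in $\cS$. Hence
$z(\cdot)$ avoids $(N,\bar y)$ and $\cS$, and it is enough to work near $z$.

Optimal trajectories from nearby states are in $\cA$ after a common time $S$. By Lemma
\ref{lem:inf} and uniqueness, they are uniformly close to $z(\cdot)$ on $[0,S]$. So they
satisfy $|x-N|+|\dot x|\ge c$ there, and $\dot x$ has a common Lipschitz constant. Cut
$[0,S]$ into a fixed number of short intervals. On each one that meets
$\{|x-N|\le c/2\}$, the derivative $\dot x$ has one sign and $|\dot x|\ge c/4$. So
$\{t\le S:|x-N|\le\eps\}$ has measure at most $K\eps$ for every $\eps$. It follows that
$\int_E|x-N|\,dt\ge c|E|^2$ for every measurable $E\subset[0,S]$.

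Take two nearby states $z_1,z_2$, and let $E$ be the symmetric difference of their periods
of congestion. In \eqref{eq:breg} we have $G\ge h|x_2-N|$ on $E$. By convexity,
\[
c|E|^2\le|\nabla V(z_2)-\nabla V(z_1)|\,|z_2-z_1| .
\]
Gronwall's inequality for \eqref{eq:co}, backward from $S$, gives
$|\nabla V(z_2)-\nabla V(z_1)|\le K|E|$. So $|E|\le K|z_2-z_1|$, and $\nabla V$ is
Lipschitz near $z$. If $z\notin\cA^+$, the two periods overlap, so the maximizer
$(\sigma,\tau)$ is also Lipschitz near $z$.

\emph{After the queue, or if there is none.} For such $t>0$, the trajectory stays a
positive distance below $x=N$ from time $t$ on. It follows a stable linear system, so a
neighborhood of $z(t)$ lies in $\cA^+$. There $V=\Psi$.

\emph{During the queue.} Here $b$ decreases strictly, so $b(t)$ is a kink for only
countably many $t$. At the other times $R$ is strictly differentiable at the current state
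and its clearing time. Subtract the equations $R=0$ at two nearby states, and use that
$\tau$ is Lipschitz. By \eqref{eq:chi},
$\delta x+\vartheta\,\delta y-\chi\,\delta\tau=o(|\delta z|)$. This forces $\chi\ne0$, and
shows that $\tau$ is strictly differentiable with gradient $(1,\vartheta)/\chi$. Since
$\nabla V=\Gamma(0,\tau)$, we get \eqref{eq:hess}. This settles the case $z\in\cC$.

\emph{Before the queue, for piecewise linear $C$.} Now $\Phi$ has finitely many kinks. Let
$Y(\tau)$ solve $R((N,Y),\tau)=0$. Let $\Theta(\sigma,\tau)$ be the point reached from
$(N,Y(\tau))$ by running the state equation backward for a time $\sigma$, with control
$\min P(B(u,\tau))$ at backward time $u$. By the proof of Theorem \ref{thm:slack}, each
state in $\cN\setminus\cA^+$ equals $\Theta$ evaluated at its maximizer.

Call $\tau>0$ exceptional if $B(0,\tau)$ is a kink, or if $B(\cdot,\tau)$ has a critical
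point at which its value is a kink. By the proof of Theorem \ref{thm:slack}(iv), there is
at most one critical point, and it is the global maximum. By (F1), $B(u,\tau)$ increases
strictly in $\tau$. So only finitely many $\tau$ are exceptional. The corresponding curves
$\Theta(\cdot,\tau)$ are the ones excluded in Theorem \ref{thm:gap}(ii).

Off these curves, $B(\cdot,\tau)$ crosses kinks finitely often, and each crossing is
transversal. The equations are affine between crossings. So for all but finitely many
$t\in(0,\sigma)$, both $\Theta$ and $\Gamma$ are $C^1$ near $(\sigma-t,\tau)$. Since
$\Theta$ has a Lipschitz right inverse near $z(t)$, its derivative is onto, hence
invertible. By the inverse function theorem, $\nabla V=\Gamma\circ\Theta^{-1}$ is $C^1$
near $z(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
By Lemma \ref{lem:one}, $x(T)<N$ and $y(T)<\bar y$. By Lemmas \ref{lem:inf} and
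\ref{lem:reg} and compactness, there is $\eps>0$ with two properties for all $t\le T$.
First, $\nabla V$ is Lipschitz on $\{z'\in\bR_+^2:|z'-z(t)|\le2\eps\}$, with a common
constant. Second, the optimal trajectory from any such $z'$ is in $\cA$ after time $T-t$.
Its costate then equals $\gamma_*$, so Proposition \ref{prop:tv} gives
$V_{T-t}(z')=V(z')$.

Let $S_n$ be the first time at which $|Z^n(t)-z(t)|\ge\eps$, capped at $T$. Put
\[
Q_n(z',p)=n^2\sum_j\Lambda_j(z',p)
\big[V(z'+\eta_j/n)-V(z')-\nabla V(z')\cdot\eta_j/n\big],
\]
omitting terms with zero rate. For large $n$ we have $0\le Q_n\le K$ up to time $S_n$.
Since $H(z',\nabla V(z'))=0$, Dynkin's formula and \eqref{eq:H} give, for every policy,
\begin{multline}\label{eq:dyn}
n\,\bE\Big[\int_0^{S_n}(L-J_*)\,dt+V(Z^n(S_n))\Big]\\
=nV(z^n)+\bE\int_0^{S_n}\big[nD(X^n)\Delta(p^n,V_y(Z^n))+Q_n(Z^n,p^n)\big]dt .
\end{multline}

(i) Apply the lower bound of Theorem \ref{thm:limit}(ii) conditionally at time $S_n$. The
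remaining cost is at least $nV_{T-S_n}(Z^n(S_n))=nV(Z^n(S_n))$. So for every policy
\begin{equation}\label{eq:low}
\cG^n_T(\pi)\ge nV(z^n)+\bE\int_0^{S_n}Q_n\,dt .
\end{equation}
Under $\pi^*$ the term with $\Delta$ in \eqref{eq:dyn} vanishes. On $\{S_n=T\}$ we have
$V(Z^n(T))=\Psi(Z^n(T))$. By \eqref{eq:mom}, \eqref{eq:conc} and the Cauchy--Schwarz
inequality, $\cG_T^n(\pi^*)$ differs from the left side of \eqref{eq:dyn} by at most
$Kn\,\bP(S_n<T)^{1/2}\to0$. Hence
\begin{equation}\label{eq:up}
\cG^n_T(\pi^*)=nV(z^n)+\bE\int_0^{S_n}Q_n\,dt+o(1).
\end{equation}
Since $0\le Q_n\le K$, part (i) follows.

(ii) Consider any sequence of policies with $\cG^n_T/n\to V(z)$. Use \eqref{eq:id} with the
supporting extremal from $z$, which has $\gamma(T)=\gamma_*$. This gives
\[
\cG_T^n/n=V(z)+\gamma(0)\cdot(z^n-z)+\bE\int_0^TG(t,Z^n,p^n)\,dt .
\]
So $D(X^n)\Delta(p^n,b)\to0$ in measure with respect to $dt\times\bP$. By Lemma
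\ref{lem:breg}, for a.e.\ $t$ the function $\Delta(\cdot,b(t))$ vanishes only at $p(t)$.
Hence $D(X^n)|p^n-p|\to0$ in measure, and in $L^1$ because it is bounded. Gronwall's
inequality and \eqref{eq:mom} now give $\sup|Z^n-z(\cdot)|\to0$ in probability. Thus
$\bP(S_n=T)\to1$. Since $x(t)>0$ for $t>0$, also $p^n\to p$ in measure. By Lemma
\ref{lem:reg} and bounded convergence,
\[
\bE\int_0^{S_n}Q_n\,dt\to\kappa(z):=
\frac12\int_0^T\sum_j\Lambda_j(z(t),p(t))\;\eta_j^{\top}\nabla^2V(z(t))\,\eta_j\,dt .
\]
By (i), this applies both to $\pi^*$ and to policies whose cost is within $1/n$ of
$\cG^{n,*}_T$. So \eqref{eq:low} and \eqref{eq:up} give the two expansions. For $z\in\cC$,
substituting \eqref{eq:hess} with $1-\vartheta=e^{-\nu(\tau-t)}$ gives \eqref{eq:kappa}.
\end{proof}

\end{document}
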